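# Is Stacking Necessary? The Minimax Cost of Pooling p-Values from Multiply-Imputed Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hypothesis about $k$ parameters can be tested with $m$ imputed datasets by pooling the $m$ complete-data $p$-values, or by running the same complete-data test on stacks of the datasets, as in Chan (2022). We determine what is lost by not stacking. We work in the large-sample limit under proper imputation, and compare tests by their worst-case power over unknown, possibly unequal, odds of missing information (OMI). If $k\ge2$ is fixed and the OMI range over $[0,b]$ with $b\to\infty$, pooling has a transition at $m=b^{\lfloor 8k/9\rfloor/2}$, up to logarithmic factors. Below it, every pooling rule has trivial worst-case power at any fixed separation from the null. Above it, one rule attains the power of the observed-data Wald test. If the OMI range over a fixed nondegenerate interval and $k\to\infty$, we find the minimax detection rate of pooling for every $m$. Reaching the observed-data rate then takes $\exp\{(1+o(1))(\log k)^2/(2\log\rho)\}$ imputations, where $\rho$ is an explicit function of the interval. With stacking, the observed-data rate is reached by $k+1$ imputations in the first regime and by two in the second.

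## 1. A new question about an old shortcut

### 1.1. Introduction

Multiple imputation (Rubin, 1987) lets an analyst treat incomplete data with complete-data software. Sometimes that software returns only a test statistic or its $p$-value. The analyst can then run it on each imputed dataset and pool the results. Alternatively, following Chan and Meng (2022) and Chan (2022), the analyst can also run it on datasets formed by stacking several imputations.

Chan (2022) shows that stacking suffices for estimating all the odds of missing information (OMI) and calibrating a test with them. We ask the converse question. *Could a good enough pooling rule do as well, and how many imputations would it need?*

The rest of this section states the problem and reviews earlier work. Section 2 explains where the difficulty lies. Sections 3 and 4 answer the question for heavy missingness and for many parameters, respectively. Section 5 concludes. Proofs and technical lemmas are in Appendices A and B.

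### 1.2. Background and problem setup

We test $H_0:\theta=\theta_0$ for $\theta\in\mathbb R^k$. For nonempty $S\subseteq\{1,\dots,m\}$, stack the imputed datasets indexed by $S$, compute the Wald, likelihood ratio or score statistic, and divide it by $|S|$.

Assume that the observed-data estimator is asymptotically normal, the imputation is proper, and the alternative is local. Theorem 3.1 of Chan (2022) states that, as the sample size grows, these statistics converge jointly in law to

$$
d^S=\Big\|\frac1{|S|}\sum_{\ell\in S}Y_\ell\Big\|^2,\qquad Y_{\ell j}=y_j+r_j^{1/2}Z_{\ell j},\qquad y_j=\delta_j+(1+r_j)^{1/2}W_j. \tag{1.1}
$$

Here the $W_j$ and $Z_{\ell j}$ are independent standard normal variables, $r_1,\dots,r_k\ge0$ are the OMI, and $H_0$ reads $\delta=0$. **All our results concern the limit experiment (1.1).** We write $d_\ell=d^{\{\ell\}}$.

**Example 1.1.** Take $k$ independent normal samples with unit variance and unknown means. Delete a fraction $r_j/(1+r_j)$ of sample $j$, and impute from the posterior predictive distribution under a flat prior. Then (1.1) holds exactly.

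Put

$$
x_j=1+r_j,\qquad w_j=y_j^2,\qquad v_j=w_j/x_j,\qquad V=\sum_j v_j,\qquad \lambda=\sum_j\delta_j^2/x_j .
$$

The variable $V\sim\chi^2_k(\lambda)$ is the observed-data Wald statistic, which the analyst does not see. Fix a level $\alpha$ and a power $\beta$ with $0<\alpha<\beta<1$.

**Definition 1.** A *pooling rule* is a possibly randomized test based on $d_1,\dots,d_m$. A *stacked test* may use all the $d^S$. The threshold $\Delta_{\rm pool}(k,m;a,b)$ is the infimum of those $\Delta$ for which some pooling rule has, for every $r\in[a,b]^k$, level at most $\alpha$ and power at least $\beta$ whenever $\lambda\ge\Delta$. The threshold $\Delta_{\rm stack}$ is defined in the same way for stacked tests. Finally, $\Delta_{\rm obs}(k)$ is the value of $\lambda$ at which the level-$\alpha$ chi-square test based on $V$ has power $\beta$.

The tests may depend on $a$ and $b$. Our lower bounds therefore apply even to an analyst who knows the range of the OMI.

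### 1.3. Existing pooling rules

Rubin (1987, Chapter 3) pools $d_1,\dots,d_m$ through their mean and variance. The standard rule, usually called $D_2$, is due to Li, Meng, Raghunathan and Rubin (1991). Their paper is the closest to ours. It describes the problem as inherently difficult for small $m$ and relates it to a multivariate Behrens–Fisher problem.

Later proposals include those of Licht (2010) and Wang, Fang and Jin (2024), and the median $p$-value rule of Eekhout, van de Wiel and Heymans (2017). Austin, Eekhout and van Buuren (2025) evaluate the last of these. All these works study particular rules. We know of no earlier minimax lower bound for the class of all pooling rules, nor of a determination of the number of imputations that the best rule needs.

## 2. Motivation and plan

### 2.1. What stacking achieves

Our benchmark is elementary. Part 2 below uses a trace correction in the manner of Bai and Saranadasa (1996). Part 3 uses a version of Rubin's multivariate Wald statistic.

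**Proposition 2.1.**

1. *We have $\Delta_{\rm obs}\le\Delta_{\rm stack}\le\Delta_{\rm pool}$ and $\Delta_{\rm obs}(k)\asymp\sqrt k$.*
2. *For fixed $b$, $\Delta_{\rm stack}(k,2;0,b)=O(\sqrt k)$.*
3. *For fixed $k$, $\sup_b\Delta_{\rm stack}(k,m;0,b)$ is finite when $m\ge k+1$, and tends to $\Delta_{\rm obs}(k)$ as $m\to\infty$.*

### 2.2. What repeated p-values reveal

Call $\vartheta=(r_j,w_j)_{j\le k}\in[0,\infty)^{2k}$ a *configuration*, and regard $V=V(\vartheta)$ as a function of it. Given $\vartheta$, the $d_\ell$ are independent with a common law $Q_\vartheta$, whose distribution function we denote by $F_\vartheta$. The cumulant generating function of $d_1/2$ is

$$
K_\vartheta(z)=\frac12\sum_j\Big\{\frac{zw_j}{1-zr_j}-\log(1-zr_j)\Big\}. \tag{2.1}
$$

Near zero it equals $\sum_{\tau\ge1}L_\tau z^\tau/(2\tau)$, where

$$
L_\tau=L_\tau(\vartheta)=\sum_j\big(r_j^\tau+\tau w_jr_j^{\tau-1}\big).
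$$

Thus the $\tau$th cumulant of $Q_\vartheta$ is $2^{\tau-1}(\tau-1)!\,L_\tau$.

The mean $L_1=\sum r_j+\sum w_j$ adds the loss of information to the evidence against $H_0$. One stack separates the two, since it gives $\|Y_1-Y_2\|^2$, which does not involve $y$. A pooling rule must separate them through the shape of $Q_\vartheta$. When the OMI are unequal, null and alternative configurations can share many cumulants.

### 2.3. Overview

Table 1 summarizes the answer.

| Regime | Target | Enough with stacking | Critical number for pooling |
|---|---|---|---|
| $k\ge2$ fixed, OMI in $[0,b]$, $b\to\infty$ | bounded threshold | $m=k+1$ | $m=b^{\lfloor8k/9\rfloor/2}$, up to powers of $\log b$ |
| OMI in a fixed $[a,b]$ with $a<b$, $k\to\infty$ | threshold $O(\sqrt k)$ | $m=2$ | $\log m\sim(\log k)^2/(2\log\rho)$ |

*Table 1. Imputations required to reach the observed-data detection rate. The constant $\rho$ is defined in (4.1).*

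The proofs adapt several known techniques. The duality between moment matching and polynomial approximation follows Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2019). Grouping parameters by scale along a subsequence follows the treatment of finite mixtures by Heinrich and Kahn (2018). Polynomials that match the sign of a measure are classical (Karlin and Studden, 1966).

## 3. Few parameters and heavy missingness

In this section $k\ge2$ is fixed. Define

$$
q=\lceil k/9\rceil,\qquad \gamma_k=\frac{k-q}2=\frac12\Big\lfloor\frac{8k}9\Big\rfloor,\qquad\text{so that}\qquad 4(q-1)\le\gamma_k\le4q. \tag{3.1}
$$

### 3.1. A pooling rule and the transition

The following rule maximizes a $p$-value over a confidence set, as in Berger and Boos (1994). Here the confidence set is for the random configuration.

> **Algorithm 1** (for $m\ge3$).
>
> 1. Form the empirical distribution function $\widehat F$ of $d_1,\dots,d_m$.
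> 2. Let $\widehat V$ be the infimum of $V(\vartheta)$ over all configurations with $\sup_t|\widehat F(t)^{1/2}-F_\vartheta(t)^{1/2}|\le2\sqrt{(\log m)/m}$. Put $\widehat V=\infty$ if there is none.
> 3. Reject $H_0$ if $\Pr(\chi^2_k>\widehat V\mid\widehat V)+2/\sqrt m\le\alpha$.

**Theorem 3.1.** *Fix $k\ge2$, and let $b\to\infty$ with $m=m(b)$.*

1. *If $m=o\{(b/\log b)^{\gamma_k}\}$, then $\Delta_{\rm pool}(k,m;0,b)\to\infty$.*
2. *If $m/(b^{\gamma_k}\log b)\to\infty$, then $\Delta_{\rm pool}(k,m;0,b)\to\Delta_{\rm obs}(k)$. This limit is attained by Algorithm 1, which has level at most $\alpha$ for every $m\ge3$ and every $r\in[0,\infty)^k$.*

Part 1 holds for every $\beta>\alpha$. Below the transition, therefore, the best worst-case power over $\lambda\ge\Delta$ tends to $\alpha$ for each fixed $\Delta$. The exponent $\gamma_k$ equals $(k-1)/2$ for $k\le9$. It is 4 for both $k=9$ and $k=10$, and thereafter stalls once in every nine steps.

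### 3.2. The source of the exponent

First, $q$ coordinates can hide an arbitrarily large signal from $2q-1$ cumulants.

**Proposition 3.2.** *Let $\Delta,\eta>0$. In the model with $q$ coordinates there are two priors on $(r,\delta)$, both with bounded OMI, with the following properties. The first has $\delta=0$, the second has $\lambda\ge\Delta$, and the two laws of $(L_1,\dots,L_{2q-1})$ are within $\eta$ in total variation.*

Now give the other $k-q$ coordinates the odds $b$. Informally, the analyst has two options. Estimating the cumulant of order $2q$ to constant accuracy costs $b^{4q}$ imputations. Waiting for an imputation in which all the noisy coordinates are of order one costs $b^{(k-q)/2}$. The value of $q$ in (3.1) maximizes the smaller of these costs.

The next result shows that no other arrangement of the OMI is harder. Let $D(\vartheta,\vartheta')=\sup_t|F_\vartheta(t)^{1/2}-F_{\vartheta'}(t)^{1/2}|$.

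**Proposition 3.3.** *Consider configurations $\vartheta,\vartheta'$ along a sequence $b\to\infty$. If $V(\vartheta)$ is bounded, $\max_jr_j'\le b$ and $b^{\gamma_k}D(\vartheta,\vartheta')^2\to0$, then $V(\vartheta')-V(\vartheta)\to0$.*

## 4. Many parameters and bounded missingness

In this section $0\le a<b<\infty$ are fixed and $k\to\infty$. Constants may depend on $a,b,\alpha,\beta$. Put

$$
J=[1+a,1+b],\qquad \rho=\frac{\sqrt{1+b}+\sqrt{1+a}}{\sqrt{1+b}-\sqrt{1+a}}. \tag{4.1}
$$

### 4.1. The value of the first P cumulants

Let $\mathcal P_P$ be the space of polynomials of degree at most $P$. For $\phi\in\mathcal P_P$ define

$$
g(x)=\frac1x\int_0^x\phi(t)\,dt,\qquad B\phi(x)=\phi(x)-g(x)=xg'(x),\qquad |\phi|_J=\max_J\phi-\min_J\phi .
$$

If $g(x)=\sum_\tau g_\tau(x-1)^\tau$, then

$$
L(\phi):=kg_0+\sum_{\tau=1}^Pg_\tau L_\tau=\sum_j\{\phi(x_j)+(v_j-1)B\phi(x_j)\}. \tag{4.2}
$$

The functional $L$ on $\mathcal P_P$ carries the same information as $(L_1,\dots,L_P)$. Not knowing the OMI leaves the mean of $L(\phi)$ uncertain by $k|\phi|_J$. A signal raises this mean by at least $\lambda\min_JB\phi$. We therefore define $c_P$, for $P\ge1$, by

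$$
1/c_P=\max\big\{\min_JB\phi:\ \phi\in\mathcal P_P,\ |\phi|_J\le1\big\}.
$$

**Proposition 4.1.** *We have $0<c_P\le c_1=2(b-a)/(1+a)$ and $c_P\asymp P\rho^{-P}$. There are probability measures $\mu_0,\mu_1,\mu_*$ on $J$, the last supported on at most $P+1$ points, such that*

$$
\int\phi\,d\mu_0=\int\phi\,d\mu_1+c_P\int B\phi\,d\mu_*\qquad(\phi\in\mathcal P_P). \tag{4.3}
$$

The threshold is essentially $kc_P$ when $P$ cumulants can be estimated and the next one cannot.

**Proposition 4.2.** *There are constants $c,C>0$ such that the following hold eventually along any sequence with $k\to\infty$ and $1\le P=O(\log k)$.*

1. *We have $\Delta_{\rm pool}\le Ck$. If $C^P/m\to0$, then $\Delta_{\rm pool}\le kc_P+C\sqrt k+\{(Ck/P)^P/m\}^{1/2}$.*
2. *If $mk^2(CP/k)^{P+1}\to0$, then $\Delta_{\rm pool}\ge ckc_P$. If in addition $P$ is fixed, then $\Delta_{\rm pool}\ge(1-o(1))kc_P$.*

### 4.2. The minimax rate

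**Theorem 4.3.** *Fix $0\le a<b<\infty$.*

1. *For all sufficiently large $k$, uniformly in $m\ge1$,*
$$
\Delta_{\rm pool}(k,m;a,b)\asymp\sqrt k+k(1+p)\rho^{-p},\qquad p=\frac{\log m}{\log(k/\log k)}.
$$
2. *Fix an integer $P\ge2$. If $m/k^{P-2}\to\infty$ and $m/k^{P-1}\to0$, then $\Delta_{\rm pool}(k,m;a,b)/k\to c_P$.*

**Corollary 4.4.** *For fixed $0\le a<b<\infty$ and $k\to\infty$, we have $\Delta_{\rm pool}(k,m;a,b)=O(\sqrt k)$ if and only if*

$$
\log m\ge\frac{\log k\,(\log k+\log\log k)}{2\log\rho}-O(\log k).
$$

With any polynomial number of imputations, pooling needs a noncentrality of order $k$. Two stacked imputations need only order $\sqrt k$. Moreover, strictly between consecutive integer powers of $k$, extra imputations do not improve even the leading constant.

**Example 4.1.** Let the fractions of missing information range from 0 to 40%, so that $J=[1,5/3]$. Every quadratic satisfies

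$$
12B\phi(5/3)=40\phi(4/3)-35\phi(1)-5\phi(5/3)\le40|\phi|_J .
$$

The choice $\phi(x)=-9(x-4/3)^2$ has $|\phi|_J=1$ and $B\phi(x)=12x-6x^2\ge10/3$ on $J$. Hence $c_2=0.3$, and $\Delta_{\rm pool}\sim0.3k$ whenever $m\to\infty$ and $m=o(k)$.

**Remark 4.1.** The superpolynomial cost comes from the inequality of the OMI. If they are known to be equal, then $L_1^2-kL_2=(\sum w_j)^2$, the identity behind Rubin's moment rule. In that case $V/k$ is a smooth function of $(L_1/k,L_2/k)$. For $\lambda=O(k)$ and $m=k$, the sample mean and variance of the $d_\ell$ then estimate $V$ within $O_p(\sqrt k)$.

## 5. Conclusion, discussion and future work

Repeated $p$-values do eventually recover the observed-data test. In both of our regimes, however, the number of imputations that pooling needs grows rapidly, while the number that stacking needs stays fixed. No refinement of $D_2$ or of the median rule can close this gap.

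These are worst-case asymptotic statements. They do not show that pooling performs badly when there are few parameters and little missing information. They also do not cover uncongenial imputation, or a dimension that grows with the sample size. Algorithm 1 establishes attainability, and we have not studied its computation.

Two questions remain open: the logarithmic gap in Theorem 3.1, and the threshold when $k$ and $b$ grow together.

## Appendix A. Proofs

Write TV for total variation distance and $H^2=\int(\sqrt{f_0}-\sqrt{f_1})^2$ for squared Hellinger distance. Positive constants $c,C$ may change from line to line.

Both lower bounds use Le Cam's method in the following form. Take one prior with $\delta=0$ and another with $\lambda\ge\Delta$. Suppose their configurations can be coupled so that $H(Q_\vartheta,Q_{\vartheta'})\le\epsilon$ outside an event of probability $\eta$. Then the two laws of $(d_1,\dots,d_m)$ are within $\eta+\epsilon\sqrt m$ in TV. Hence

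$$
\eta+\epsilon\sqrt m<\beta-\alpha\quad\Longrightarrow\quad\Delta_{\rm pool}\ge\Delta. \tag{A.1}
$$

### A.1. Proof of Proposition 2.1

For part 1, fix $r$. Any stacked test is then a randomized test based on the normal vector $(y_j/\sqrt{x_j})_j$. By the Neyman–Pearson lemma, the chi-square test is most powerful against the uniform prior on the sphere $\lambda=\Delta$. This gives the first inequality. The second is immediate, and the order of $\Delta_{\rm obs}$ follows from the central limit theorem.

For part 2, use the statistic

$$
4d^{\{1,2\}}-\tfrac32(d_1+d_2)=Y_1^\top Y_2-\tfrac12\|Y_1-Y_2\|^2 .
$$

It is a sum of $k$ independent terms, with mean $k+\|\delta\|^2$ and variance at most $C(k+\|\delta\|^2)$. Since $\|\delta\|^2\ge\lambda$, Chebyshev's inequality gives the claim.

For part 3, note that the $d^S$ with $|S|\le2$ determine the Gram matrix of the $Y_\ell$. They therefore determine the orthogonally invariant statistic $U=\{\bar Y^\top(I+\widehat R)^{-1}\bar Y\}^{1/2}$, where $\widehat R$ is the sample covariance of the $Y_\ell$. Let $\omega_-$ and $\omega_+$ be the extreme eigenvalues of the sample covariance of the $Z_\ell$. Then

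$$
\frac{\sqrt V-\|\bar Z\|}{\max(1,\omega_+)^{1/2}}\le U\le\frac{\sqrt V+\|\bar Z\|}{\min(1,\omega_-)^{1/2}} .
$$

The laws of these bounds depend on the parameters only through $\lambda$, and $\omega_->0$ almost surely when $m>k$. Reject when $U$ exceeds the null $1-\alpha$ quantile of the upper bound. The lower bound is stochastically increasing to infinity in $\lambda$, and both bounds tend to $\sqrt V$ as $m\to\infty$. ∎

### A.2. Proof of Proposition 3.2

*The last coordinate.* Under the first prior let $r_q=A$ and $\delta_q=0$. Under the second let $r_q=0$ and $\delta_q=\{A(1+W'^2)\}^{1/2}$, where $W'$ is an independent standard normal variable. This coordinate contributes to $L_1$, respectively,

$$
\zeta_0=A+(1+A)W_q^2\qquad\text{and}\qquad\zeta_1=(\delta_q+W_q)^2 .
$$

For $\tau\ge2$ it contributes $A^\tau+\tau A^{\tau-1}(\zeta_0-A)$ and $0$, respectively, to $L_\tau$.

As $A\to\infty$, both $\zeta_0/A$ and $\zeta_1/A$ converge in TV to $1+\chi^2_1$, because dilations and translations are continuous in $L^1$. Fix $A\ge\Delta$ with ${\rm TV}(\zeta_0,\zeta_1)\le\eta/2$. This settles the case $q=1$.

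*The other coordinates.* For $j<q$, under both priors, let $\delta_j=0$ and $r_j=Tu_j$, with independent $u_j$ uniform on $(j,j+1)$. Put $\omega_j=w_j/T=(u_j+1/T)W_j^2$ and $U=(u_j,\omega_j)_{j<q}$. These coordinates contribute $T^\tau L_\tau(U)$ to $L_\tau$.

As $T\to\infty$, the law of $U$ converges in TV to an absolutely continuous law on $O=\prod_{j<q}\{(j,j+1)\times(0,\infty)\}$. We replace it by this limit, at a cost of $o(1)$.

The map $\Phi=(L_2,\dots,L_{2q-1}):O\to\mathbb R^{2q-2}$ has a nonsingular derivative. Indeed, a kernel vector $(\dot u,\dot\omega)$ satisfies

$$
\sum_{j<q}\{(\dot u_j+\dot\omega_j)f(u_j)+\omega_j\dot u_jf'(u_j)\}=0
$$

for every polynomial $f$ of degree at most $2q-2$ with $f(0)=0$. By Hermite interpolation the vector is zero. So, up to a null set, $O$ is a countable disjoint union of open sets on each of which $\Phi$ is a diffeomorphism.

Condition on $U$ lying in one of these sets. On it, $L_1(U)=G(\Phi)$ for a smooth function $G$. Put $\Gamma(\Phi,\zeta)=(TG(\Phi)+\zeta,\Phi)$. Under the second prior, the vector $(L_1,T^{-2}L_2,\dots,T^{1-2q}L_{2q-1})$ equals $\Gamma(\Phi,\zeta_1)$. Under the first it equals, with probability tending to one, $\Gamma(\Phi+e,\zeta')$, where

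$$
e_\tau=T^{-\tau}\{A^\tau+\tau A^{\tau-1}(\zeta_0-A)\},\qquad \zeta'=\zeta_0+T\{G(\Phi)-G(\Phi+e)\}.
$$

On compact sets, $e$ and its derivative are $O(T^{-2})$. Hence the map $(\Phi,\zeta_0)\mapsto(\Phi+e,\zeta')$ tends to the identity in $C^1$ on compact sets. Since $(\Phi,\zeta_0)$ has a density, a change of variables shows that $(\Phi+e,\zeta')$ converges to $(\Phi,\zeta_0)$ in TV.

Summing over the open sets, the distance between the two laws is at most $\eta/2+o(1)$. Fix $T$ large. ∎

### A.3. Proof of Proposition 3.3

Let $\sigma_\vartheta$ be the sum, over $j$, of Lebesgue measure on $[0,r_j]$ and an atom of mass $w_j$ at $r_j$. By (2.1), for $s>0$,

$$
\Psi_\vartheta(s):=-2K_\vartheta(-s)=\int\frac{s}{1+st}\,\sigma_\vartheta(dt).
$$

The number $e^{-\Psi_\vartheta(s)/4}$ is the $L^2$ norm of $F_\vartheta^{1/2}$ under the probability density $(s/2)e^{-st/2}$ on $(0,\infty)$. The triangle inequality gives

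$$
D(\vartheta,\vartheta')^2\ge c\,e^{-\Psi_\vartheta(s)/2}\min\{1,|\Psi_\vartheta(s)-\Psi_{\vartheta'}(s)|^2\}. \tag{A.2}
$$

Suppose that $|V(\vartheta)-V(\vartheta')|$ is bounded away from zero along a subsequence. Constants below may depend on this subsequence.

**Step 1: the largest scale at which the configurations differ.** List each configuration in increasing order of its odds, and put $z_h=\max_{j\le h}(x_j+x_j'+w_j')$. Since $w_j=O(x_j)$, we may assume that $(1,r_j,w_j,r_j',w_j')_{j\le h}/z_h$ converges for each $h\ge1$.

Call $h\in\{0,\dots,k\}$ *admissible* if

- $x_j'/x_j\to1$ for all $j>h$;
- $\sum_{j>h}(v_j-v_j')\to0$; and
- $z_h=o(x_{h+1})$, in case $0<h<k$.

The index $k$ is admissible and the index $0$ is not. Let $h\ge1$ be the least admissible index, and put $z=z_h$. Call the coordinates $j\le h$ *low* and the others *high*. Let $\bar\vartheta,\bar\vartheta'$ be the limits of the low parts of $\vartheta/z,\vartheta'/z$.

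We claim that $\sigma_{\bar\vartheta}\ne\sigma_{\bar\vartheta'}$. If not, then $\bar r_j=\bar r_j'$ for all $j\le h$, and the total weights at each value of $\bar r$ agree. Let $h'$ be the number of $j\le h$ with $x_j=o(z)$.

If $h'\ge1$, then $z\to\infty$ and these $j$ are exactly those with $\bar r_j=0$. For them $\bar w_j=0$, and hence $\bar w_j'=0$. Thus $z_{h'}=o(z)$. In all cases, therefore, $h'<h$. For $h'<j\le h$ we have $x_j'\sim x_j\asymp z$, and the agreement of the total weights gives $\sum_{h'<j\le h}(v_j-v_j')\to0$. So $h'$ is admissible, which contradicts the choice of $h$.

By Lemma B.2(2), there is $\tau\le2h-1$ with $\int t^\tau d(\sigma_{\bar\vartheta}-\sigma_{\bar\vartheta'})\ne0$. Let $\varepsilon$ be the sign of this integral.

**Step 2: a test function.** Apply Lemma B.2(1), with the sign $\varepsilon$, to the high coordinates. It gives $\pi(t)=\prod_{j>h}(1-t/t_j)^{e_j}$, with $t_j\sim x_j$ and $e_j\le2$. Take $\pi=1$ if $h=k$.

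Put $\tilde x_j=\max(x_j,z)$ and $s=\epsilon/\tilde x_q$, where $\epsilon\le1/(2k)$ is a small constant. Define

$$
\psi(t)=\frac{(t/z)^\tau\,\pi(t)}{\prod_{l=1}^{2k}(1+lst)} .
$$

The low coordinates live on $[0,z]$, where $\pi\to1$ uniformly and $st\le\epsilon$. For small $\epsilon$, their contribution to $\varepsilon\int\psi\,d(\sigma_\vartheta-\sigma_{\vartheta'})$ is thus eventually at least $cz$. The contribution of the high coordinates is nonnegative. Hence

$$
\Big|\int\psi\,d(\sigma_\vartheta-\sigma_{\vartheta'})\Big|\ge cz. \tag{A.3}
$$

**Step 3: partial fractions.** The numerator of $\psi$ has degree at most $2k-1$, so $\psi(t)=\sum_la_l/(1+lst)$. Evaluating the numerator at $t=-1/(ls)$ gives

$$
|a_l|\le C(sz)^{1-2h}\prod_{j>h}\min(1,sx_j)^{-2}.
$$

The integral in (A.3) equals $\sum_la_l\{\Psi_\vartheta(ls)-\Psi_{\vartheta'}(ls)\}/(ls)$. Therefore, for some $l$,

$$
|\Psi_\vartheta(ls)-\Psi_{\vartheta'}(ls)|\ge c\prod_{j=1}^k\min(1,s\tilde x_j)^2\ge c\,(z/\tilde x_q)^{2(q-1)}.
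$$

Since $ls\le1$, we also have

$$
e^{-\Psi_\vartheta(ls)/2}\ge e^{-V(\vartheta)/2}\prod_j(1+lsr_j)^{-1/2}\ge c\,(\tilde x_q/\tilde x_k)^{\gamma_k}.
$$

Now (A.2) and $4(q-1)\le\gamma_k$ give $D(\vartheta,\vartheta')^2\ge c(z/\tilde x_k)^{\gamma_k}$. Either $h=k$ and $\tilde x_k=z$, or $\tilde x_k\sim x_k'\le1+b$. In both cases $D(\vartheta,\vartheta')^2\ge cb^{-\gamma_k}$, contrary to the hypothesis. ∎

### A.4. Proof of Theorem 3.1

For part 1, fix $\Delta$ and take $\eta=(\beta-\alpha)/4$. Use the priors of Proposition 3.2 on $q$ coordinates. Couple them so that, with probability at least $1-2\eta$, the two $q$-coordinate configurations share $L_1,\dots,L_{2q-1}$ and lie in a fixed compact set. On this event, their contributions $U,U'$ to $d_1$ have the same first $2q-1$ moments and a uniformly bounded exponential moment.

Give the other $k-q$ coordinates $r_j=b$ and $\delta_j=0$, with the same $w_j$ under both priors. Conditionally, they contribute $b$ times a noncentral $\chi^2_{k-q}$ variable. Such a variable is the sum of a central $G\sim\chi^2_{k-q}$ and an independent variable. By the data-processing inequality, Lemma B.1 and (3.1),

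$$
H^2(Q_\vartheta,Q_{\vartheta'})\le H^2(bG+U,\,bG+U')\le C(b^{-1}\log b)^{\gamma_k}=o(1/m).
$$

By (A.1), $\Delta_{\rm pool}\ge\Delta$ for all large $b$.

For part 2, put $e_m=\sqrt{(\log m)/m}$. We first show that the true configuration satisfies the constraint in Algorithm 1 with probability at least $1-2/\sqrt m$. By the quantile transformation, it suffices to treat a uniform sample. Chernoff's bound, in the form given by Okamoto (1958), states that

$$
\Pr\{|\widehat F(u)^{1/2}-u^{1/2}|>e_m\}\le2\exp(-me_m^2)=2/m .
$$

Apply this at the points $u=(le_m)^2<1$, $l\ge1$, of which there are fewer than $\sqrt m$. Monotonicity bounds the deviation between these points by $2e_m$.

On this event $\widehat V\le V$, which proves the statement about the level.

Let $t_\alpha$ be the $1-\alpha$ quantile of $\chi^2_k$, and fix $\epsilon>0$. Suppose that the same event occurs, $V>t_\alpha+2\epsilon$, and the rule accepts. For large $m$ there is then a configuration $\vartheta$ with $V(\vartheta)\le t_\alpha+\epsilon$ within $D$-distance $4e_m$ of the true one. The hypothesis gives $b^{\gamma_k}e_m^2\to0$, so Proposition 3.3 rules this out for large $b$.

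The power is therefore at least $\Pr\{\chi^2_k(\lambda)>t_\alpha+2\epsilon\}-2/\sqrt m$ for all $r\in[0,b]^k$. Let $\epsilon\downarrow0$ and use Proposition 2.1(1). ∎

### A.5. Proof of Proposition 4.1

For $\phi(x)=x$ we have $B\phi(x)=x/2$, which gives $c_1$. The sequence $c_P$ is positive and nonincreasing.

Let $T_P$ be the Chebyshev polynomial of the interval $J$. If $|\phi|_J\le1$, subtract a constant so that $|\phi|\le1/2$ on $J$. Then, uniformly in $P$ and $x\in J$,

$$
xB\phi(x)=-\int_0^{1+a}\phi(t)\,dt+O(1).
$$

The extremal property of Chebyshev polynomials gives $|\phi|\le|T_P|/2$ outside $J$, with equality for $\phi=\pm T_P/2$. Hence

$$
\frac1{c_P}=\frac1{2(1+b)}\int_0^{1+a}|T_P(t)|\,dt+O(1).
$$

On $[0,1+a]$ we have $|T_P(t)|=\cosh\{Pu(t)\}$, where $u$ is decreasing, $u(0)=\log\rho$ and $u'(0)<0$. The integral is therefore of order $\rho^P/P$.

For a linear functional $F$ on $\mathcal P_P$ that vanishes on constants, put $|F|_*=\max\{F(\phi):|\phi|_J\le1\}$. By the minimax theorem, there is a probability measure $\mu_*$ for which $\phi\mapsto\int B\phi\,d\mu_*$ has norm $1/c_P$. Carathéodory's theorem reduces its support to $P+1$ points. The unit ball of $|\cdot|_*$ is the convex hull of the functionals $\phi\mapsto\phi(x)-\phi(x')$ with $x,x'\in J$. This gives (4.3). ∎

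### A.6. Proof of Proposition 4.2

For $x'<x$ in $J$,

$$
|xB\phi(x)-x'B\phi(x')|=\Big|x\phi(x)-x'\phi(x')-\int_{x'}^x\phi\Big|\le(1+b)|\phi|_J. \tag{A.4}
$$

**Part 1.** Reject at once if $d_1>2(1+2b)k$. By Chebyshev's inequality, this event has probability $o(1)$ under $H_0$, and probability $1-o(1)$ if $\lambda\ge4(1+2b)k$. So $\Delta_{\rm pool}\le Ck$. We may now assume $\lambda\le Ck$, in which case $\sum w_j\le Ck$ with probability $1-o(1)$.

Choose $\phi$ with $\min_JB\phi=1$ and $|\phi|_J=c_P$. By (A.4), $B\phi\le C$ on $J$. By (4.2), $L(\phi)$ has variance at most $Ck$. Its mean is at most $k\max_J\phi$ under $H_0$, and at least $k\min_J\phi+\lambda$ in general. The polynomial $g'=B\phi/x$ is bounded by $C$ on $J$, so $|g_\tau|\le C^P$ for $\tau\ge1$.

Define $\widehat L_\tau$ from the cumulants of the empirical law of the $d_\ell$, and define $\widehat L(\phi)$ as in (4.2). Condition on a configuration with $\sum w_j\le Ck$, and put

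$$
\varrho=\sqrt{P/k},\qquad \varepsilon(z)=\frac1m\sum_\ell e^{zd_\ell/2-K_\vartheta(z)}-1 .
$$

Near zero, $|K_\vartheta''|\le Ck$. So for $|z|=2\varrho$,

$$
\mathsf E|\varepsilon(z)|^2\le m^{-1}\exp\{K_\vartheta(2\,{\rm Re}\,z)-2\,{\rm Re}\,K_\vartheta(z)\}\le C^P/m .
$$

By Cauchy's formula, $\bar\varepsilon=\sup_{|z|\le\varrho}|\varepsilon(z)|$ satisfies $\mathsf E\bar\varepsilon^2\le4C^P/m\to0$.

The number $(\widehat L_\tau-L_\tau)/(2\tau)$ is the $\tau$th Taylor coefficient of $\log(1+\varepsilon)$. When $\bar\varepsilon\le1/2$, its modulus is at most $2\bar\varepsilon\varrho^{-\tau}$. Hence $\widehat L(\phi)-L(\phi)=O_p(\epsilon_P)$ uniformly, where $\epsilon_P^2=(Ck/P)^P/m$.

Reject also if $\widehat L(\phi)>k\max_J\phi+C'(\sqrt k+\epsilon_P)$. For a large constant $C'$, the level is at most $\alpha$, and the power is at least $\beta$ when $\lambda\ge kc_P+2C'(\sqrt k+\epsilon_P)$.

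**Part 2.** Write $k=k_1+(P+1)+k_2$, where $k_1$ and $k_2$ are of order $k$. Define priors $i=0,1$ on three independent blocks.

- On $k_1$ coordinates, $\delta_j=0$ and the $x_j$ are independent draws from $\mu_i$.
- On $P+1$ coordinates, the $x_j$ are the support points of $\mu_*$, padded if necessary with points of mass zero. Here $\delta_j^2/x_j$ equals $ik_1c_P$ times the corresponding mass.
- On $k_2$ coordinates, both priors are the one described before Lemma B.4.

Prior 0 has $\delta=0$, and prior 1 has $\lambda=k_1c_P$.

Under prior $i$, write $L=A_i+M$, where $M$ comes from the third block. By (4.3), $\mathsf EA_0=\mathsf EA_1$. With $\Lambda$ as in Lemma B.4, decompose $A_i-\mathsf EA_i=F_i+\zeta_i\Lambda$, where

$$
\zeta_i=\sum_j\frac{v_j-\mathsf Ev_j}{x_j},\qquad
F_i(\phi)=\sum_j\Big[\phi(x_j)-\mathsf E\phi(x_j)+(v_j-\mathsf Ev_j)\Big\{B\phi(x_j)-\frac{\Lambda(\phi)}{x_j}\Big\}\Big].
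$$

These sums run over the first two blocks, and their terms are independent and centered. Thus $\mathsf E\zeta_i^2\le Ck_1$. By (A.4), also $\mathsf EF_i(\phi)^2\le Ck|\phi|_J^2$. Applying this to the polynomials $\ell_l$ in (B.1) gives $\mathsf E|F_i|_*\le\sum_l\mathsf E|F_i(\ell_l)|\le CP\sqrt k=o(k^{2/3})$.

Take $A_0,A_1,M$ independent, condition on $A_0$ and $A_1$, and apply Lemma B.4. We obtain

$$
{\rm TV}(A_0+M,\,A_1+M)\le C\sqrt{k_1/k_2}+o(1). \tag{A.5}
$$

Outside an event of this probability, the two configurations can therefore be coupled to share $L_1,\dots,L_P$. The third block contains at least $k_2/5$ odds that are at least $b/2$, and $\sum w_j\le Ck$ with probability $1-o(1)$. Lemma B.3 and the hypothesis now give $mH^2(Q_\vartheta,Q_{\vartheta'})\to0$. Taking $k_1/k$ to be a small constant, (A.1) yields $\Delta_{\rm pool}\ge ckc_P$.

If $P$ is fixed, then $|\Lambda|_*$ is a constant, so $\zeta_i\Lambda$ can be absorbed into $F_i$. The bound (A.5) then becomes $o(1)$ for any fixed positive value of $k_2/k$. Taking this value arbitrarily small proves the last assertion. ∎

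### A.7. Proof of Theorem 4.3 and Corollary 4.4

Part 2 of the theorem is Proposition 4.2 with $P$ fixed. For part 1, note that $m=(k/\log k)^p$, and put $p_0=\log k/\log\rho$.

*Upper bound.* Since $(C\log k/P)^P\le k^{C/e}$, there is a constant $C_1$ such that $(Ck/P)^P\le m$ whenever $1\le P\le p-C_1$. Take $P=\lfloor\min(p-C_1,p_0)\rfloor$. If $P\ge1$, Propositions 4.1 and 4.2 give

$$
\Delta_{\rm pool}\le kc_P+C\sqrt k\le Ck(1+p)\rho^{-p}+C\sqrt k .
$$

Otherwise $p$ is bounded, and we use $\Delta_{\rm pool}\le Ck$.

*Lower bound.* We always have $\Delta_{\rm pool}\ge\Delta_{\rm obs}\ge c\sqrt k$, which suffices if $p>p_0$. If $p\le p_0$, take $P=\lceil p\rceil+C_2$ for a fixed integer $C_2$. For large $k$ we have $P\le2p_0$, so $(CP/\log k)^{P+1}\le k^{C_3}$ with $C_3$ independent of $C_2$. Hence

$$
mk^2(CP/k)^{P+1}\le k^{2+C_3}(k^{-1}\log k)^{C_2+1},
$$

which tends to zero if $C_2$ is large. Propositions 4.1 and 4.2 give $\Delta_{\rm pool}\ge ck(1+p)\rho^{-p}$.

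Finally, $(1+p)\rho^{-p}=O(k^{-1/2})$ if and only if $p\log\rho\ge\frac12\log k+\log\log k-O(1)$. Multiplying by $(\log k-\log\log k)/\log\rho$ gives the corollary. ∎

## Appendix B. Technical lemmas

**Lemma B.1.** *Let $G\sim\chi^2_\nu$ with $1\le\nu\le8q$. Let $U,U'\ge0$ be independent of $G$, have the same first $2q-1$ moments, and satisfy $\mathsf Ee^{U/A}\le A$ and $\mathsf Ee^{U'/A}\le A$. For large $b$,*

$$
H^2(bG+U,\,bG+U')\le C(b^{-1}\log b)^{\nu/2},
$$

*with constants depending only on $q$ and $A$.*

*Proof.* Truncate $U$ and $U'$ at $C_1\log b$. For large $C_1$, this changes their laws in TV, and their first $2q-1$ moments, by $O(b^{-4q})$. Let $f,f_0,f_1$ be the densities of $G$, $G+U/b$ and $G+U'/b$ after truncation. Put $\epsilon=2C_1b^{-1}\log b$.

Both $f_0$ and $f_1$ give mass at most $C\epsilon^{\nu/2}$ to $[0,\epsilon]$. For $t>\epsilon$, $0\le u\le\epsilon/2$ and $\tau\le2q$,

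$$
f(t-u)\asymp f(t),\qquad |f^{(\tau)}(t-u)|\le C(1+t^{-\tau})f(t).
$$

Hence $f_0(t)\ge cf(t)$, and Taylor's formula gives $|f_0(t)-f_1(t)|\le Cb^{-2q}(1+t^{-2q})f(t)$. Since $\nu/2\le4q$,

$$
\int_\epsilon^\infty\frac{(f_0-f_1)^2}{f_0}\le Cb^{-4q}\epsilon^{\nu/2-4q}\log(1/\epsilon)\le C\epsilon^{\nu/2}. \qquad∎
$$

**Lemma B.2.** *Let $\vartheta,\vartheta'$ have $h$ coordinates each, listed in increasing order of the odds. Put $t_j=\min(r_j,r_j')$ and $\sigma=\sigma_\vartheta-\sigma_{\vartheta'}$.*

1. *If $t_1>0$ and $\varepsilon\in\{-1,1\}$, there are $e_j\in\{1,2\}$ such that $\varepsilon\prod_j(1-t/t_j)^{e_j}\sigma(dt)$ is a nonnegative measure.*
2. *If $\int t^\tau\,d\sigma=0$ for $0\le\tau\le2h-1$, then $\sigma=0$.*

*Proof.* Write $\sigma=\sum_j\sigma_j$, where $\sigma_j$ comes from the $j$th pair of coordinates. Let $\varepsilon_j=1$ if $r_j\ge r_j'$, and $\varepsilon_j=-1$ otherwise. Apart from an atom at $t_j$, the measure $\sigma_j$ has sign $\varepsilon_j$ and is carried by $I_j=(t_j,\max(r_j,r_j')]$.

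Choose $e_j\in\{1,2\}$ successively so that $\varepsilon(-1)^{e_1+\dots+e_j}=\varepsilon_j$, and put $\pi(t)=\varepsilon\prod_j(t_j-t)^{e_j}$. Let $t\in I_j$, and let $l\ge j$ be the last index with $t_l<t$. Then $\varepsilon_l\pi(t)\ge0$. If $\varepsilon_j=1$, then $r_l\ge r_j\ge t>t_l$, so $\varepsilon_l=1$. The case $\varepsilon_j=-1$ is symmetric. As $\pi(t_j)=0$, each $\pi\sigma_j$ is nonnegative. This proves part 1.

For part 2, take $\varepsilon=-\varepsilon_1$, so that $e_1=1$ and $\deg\pi\le2h-1$. Then $\int\pi\,d\sigma=0$, which forces every $I_j$ to be empty. So $\sigma$ consists of at most $h$ atoms, and its vanishing moments force these to be zero. ∎

**Lemma B.3.** *Suppose each of $\vartheta,\vartheta'$ has all its odds in $[0,b]$, at least $k/A$ of them in $[b/2,b]$, and $\sum w_j\le Ak$. If they share $L_1,\dots,L_P$, where $1\le P\le\sqrt k$, then for large $k$,*

$$
H^2(Q_\vartheta,Q_{\vartheta'})\le k^2(CP/k)^{P+1},
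$$

*with constants depending only on $b$ and $A$.*

*Proof.* Noncentral chi-square laws are infinitely divisible. So, for $0\le u\le1$, the function $K_u=(1-u)K_\vartheta+uK_{\vartheta'}$ is the cumulant generating function of a density $f_u$. All these densities have the mean $\mu=L_1/2$.

Let $z=s+\mathrm i\omega$ with $|s|\le1/(2b)$. From (2.1),

$$
K_u''(s)\asymp k,\qquad |K_u'(z)|+|K_u'''(z)|\le Ck,\qquad |e^{K_u(z)-K_u(s)}|\le(1+c\omega^2)^{-ck}.
$$

Also $|K_\vartheta(z)-K_{\vartheta'}(z)|\le k(C|z|)^{P+1}$. This follows from Schwarz's lemma when $|z|\le1/(2b)$, and from $|K_u(z)|\le Ck|z|$ otherwise.

Let $I=\{t:|t-\mu|\le c'k\}$, with $c'$ small. For $t\in I$, the equation $K_u'(s)=t$ has a solution with $|s|\le C|t-\mu|/k\le1/(2b)$. Fourier inversion gives

$$
f_u(t)=\frac{e^{K_u(s)-st}}{2\pi}\int e^{K_u(s+\mathrm i\omega)-K_u(s)-\mathrm i\omega t}\,d\omega .
$$

Rescale $\omega$ by $K_u''(s)^{1/2}$. The bounds above and dominated convergence show that the integral is uniformly asymptotic to $\{2\pi/K_u''(s)\}^{1/2}\ge ck^{-1/2}$.

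The derivative $\partial_uf_u(t)$ is given by the same formula with the extra factor $(K_{\vartheta'}-K_\vartheta)(s+\mathrm i\omega)$. A beta integral gives

$$
\int|\omega|^{P+1}(1+c\omega^2)^{-ck}\,d\omega\le k^{-1/2}(CP/k)^{(P+1)/2}.
$$

Therefore

$$
|\partial_u\log f_u(t)|\le kC^{P+1}\big(|t-\mu|/k+\sqrt{P/k}\big)^{P+1}\qquad(t\in I).
$$

By Chernoff's bound, $f_u$ gives mass at most $2e^{-cx^2/k}$ to $\{|t-\mu|>x\}$ for $x\le c'k$. Hence

$$
\int_I(\sqrt{f_1}-\sqrt{f_0})^2\le\frac14\int_0^1\!\!\int_I(\partial_u\log f_u)^2f_u\,dt\,du\le k^2(CP/k)^{P+1}.
$$

The complement of $I$ contributes at most $4e^{-ck}$, which is negligible because $P\le\sqrt k$. ∎

For the last lemma, let $\xi_0,\dots,\xi_P\in J$ be the zeros of $T_{P+1}$. Their Lagrange basis polynomials satisfy

$$
\ell_l=\frac1{P+1}\Big\{1+2\sum_{\tau=1}^PT_\tau(\xi_l)T_\tau\Big\},\qquad |\ell_l|\le2\ \text{ on }J. \tag{B.1}
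$$

Define a prior on $k_2$ coordinates as follows. Put $N=\lfloor k_2/(2P+1)\rfloor$. Draw $n_1,\dots,n_P$ independently and uniformly from $\{N+1,\dots,2N\}$, and put $n_0=k_2-\sum_{l\ge1}n_l\ge N$. Let $n_l$ coordinates have $x_j=\xi_l$, and let all $\delta_j=0$. By (4.2), these coordinates contribute to $L$ the functional

$$
M(\phi)=\sum_l\{n_l\phi(\xi_l)+E_lB\phi(\xi_l)\}.
$$

Given the counts, the $E_l\sim\chi^2_{n_l}-n_l$ are independent.

**Lemma B.4.** *Let $P=O(\log k_2)$ and $\Lambda(\phi)=(P+1)^{-1}\sum_l\xi_lB\phi(\xi_l)$. Uniformly over real $\zeta$, and over functionals $F$ that vanish on constants and satisfy $|F|_*\le k_2^{2/3}$,*

$$
{\rm TV}(M,\,M+F+\zeta\Lambda)\le C|\zeta|/\sqrt{k_2}+o(1).
$$

*Proof.* We have $F(\phi)=\sum_lf_l\phi(\xi_l)$, where $f_l=F(\ell_l)$, $\sum f_l=0$ and $|f_l|\le4k_2^{2/3}$. Choose integers $\bar f_l$ with $\sum\bar f_l=0$ and $|f_l-\bar f_l|\le1$.

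The identities $\phi=g+B\phi$ and $g'=B\phi/x$ give $|\phi|_J\le C\max_J|B\phi|$. Since $B\phi\in\mathcal P_P$, (B.1) then gives

$$
\Big|\sum_l(f_l-\bar f_l)\phi(\xi_l)\Big|\le(P+1)|\phi|_J\le CP^2\max_l|B\phi(\xi_l)| .
$$

By the Hahn–Banach theorem, the functional on the left equals $\sum_le_lB\phi(\xi_l)$ for some $e_l$ with $\sum|e_l|\le CP^2$. So $M+F+\zeta\Lambda$ is obtained from $M$ by the shift

$$
(n_l,E_l)\mapsto\Big(n_l+\bar f_l,\ E_l+e_l+\frac{\zeta\xi_l}{P+1}\Big).
$$

Shifting the counts costs at most $\sum|\bar f_l|/N=o(1)$ in TV. Given a count vector that is possible under both laws, it remains to compare the $E_l$. For each $l$, the two laws are those of centered chi-square variables, one of them shifted, whose degrees of freedom are at least $N$ and differ by $|\bar f_l|$.

The Fisher information for location of $\chi^2_n$ is $1/\{2(n-4)\}$. By convexity, $H^2(\chi^2_n,\chi^2_n+U)\le C\,\mathsf EU^2/n$ for any independent $U$. Write the chi-square variable with more degrees of freedom as the other plus an independent $\chi^2_{|\bar f_l|}$. The squared Hellinger distance between the two laws of $(E_0,\dots,E_P)$ is then at most

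$$
\frac CN\sum_{l=0}^P\Big(|\bar f_l|+e_l^2+\frac{\zeta^2}{P^2}\Big)\le\frac{C\zeta^2}{k_2}+o(1). \qquad∎
$$
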